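# Uphill Directions and Second-Order Stationary Points: The Limits of the Feasible Direction Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feasible direction methods never move along a direction of positive slope. We ask whether this principle is compatible with convergence to second-order stationary points. We consider all methods whose $k$-th displacement has directional derivative at most $\alpha_k\ge0$ and achieves a fixed fraction of the decrease guaranteed by a projected gradient step. For polynomial objectives over a compact convex semialgebraic set $C$, we obtain an exact answer.

If $C$ is not a polytope and $\sum_k (k+1)^{\varepsilon}\sqrt{\alpha_k}<\infty$ for some $\varepsilon>0$, then there is a polynomial for which every such method converges to a strict saddle from a relatively open set of starting points. Degree six suffices when $\alpha_k\equiv0$. In all other cases, a conceptual method in the class stops at a second-order stationary point after finitely many steps.

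In particular, the limit point theorem stated for the Two-Directions method of Hallak and Teboulle is false, and no other choice of non-ascent direction or step-size restores it, even on a ball. We prove that the theorem does hold for quadratic objectives over polyhedra.

**Keywords:** feasible direction methods, second-order stationarity, strict saddle points, jamming, semialgebraic optimization.

## 1 Introduction

This paper studies the limit points of feasible direction methods for the problem

$$\min\{f(\mathbf x):\mathbf x\in C\},\tag{P}$$

where, unless stated otherwise:

- $f:\mathbb R^n\to\mathbb R$ is of class $C^2$;
- $C\subseteq\mathbb R^n$ is nonempty, compact, and convex;
- $L>0$ is a Lipschitz constant of $\nabla f$ on $C$.

Feasible direction methods can *jam*, that is, converge to a point violating the first-order optimality condition [17]. The classical cure is a more careful choice of descent direction [16]. Hallak and Teboulle [11] carried this approach to the second order. Their *Two-Directions (TD)* method finds the feasible non-ascent direction of most negative curvature and performs a line search along it. It keeps the result if it is at least as good as a first-order step. They state that all accumulation points are second-order stationary [11, Theorem 4.1(iii)]. Related second-order schemes appear in [6, 14, 15].

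Several particular algorithms are known to be attracted by constrained or nonsmooth saddles: barrier methods [9], the projected gradient method [15], and the proximal point method [8]. Computational hardness is studied in [13, 15]. The closest work to ours is that of Nouiehed, Lee and Razaviyayn [15]. They showed that the optimal value of the direction-finding problem is discontinuous [15, Remark 2.4], and that the method of [14] can stop near a strict saddle. They then proposed allowing directions of slope up to an adaptively chosen $\alpha_k>0$.

The discontinuity contradicts [11, Lemma 4.3], on which the proof of the limit point theorem rests. It does not decide whether the theorem is true: the example in [15] is a quadratic program, and we will see that the TD method cannot accumulate at a strict saddle of such a program. Nor do these results decide whether a better non-ascent direction would cure the problem, as it does at the first order. We therefore ask:

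*Must a method that avoids strict saddles sometimes point uphill, and if so, on which sets and by how much?*

To our knowledge this question has not been considered. We answer it for methods that, like the TD method, achieve a fixed fraction of the decrease guaranteed by a projected gradient step.

- **An obstruction.** On every compact convex semialgebraic set other than a polytope, a polynomial of degree at most six sends *all* such non-ascent methods to a strict saddle, from a relatively open set (Theorem 4.1). The methods may use memory, randomness and unlimited computation.
- **Its exact extent.** For polynomial objectives over these sets, a prescribed slope allowance $\alpha_k$ removes the obstruction if and only if $\sum_k(k+1)^\varepsilon\sqrt{\alpha_k}=\infty$ for all $\varepsilon>0$. For $\alpha_k=(k+1)^{-p}$ this means $p\le2$. On polytopes no allowance is needed (Theorem 4.2).
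- **A characterization of polytopes.** Among all compact convex sets, polytopes are the only ones on which taking the best non-ascent step gives second-order stationary limit points for every $C^2$ objective (Theorem 4.3).

The negative results are worst-case statements. The positive parts of Theorems 4.2 and 4.3 use a conceptual method with global subproblems, whose purpose is to show that the obstruction is sharp.

**Paper Outline.** Section 2 collects notation and standard facts. Section 3 defines the class of methods, and Section 4 proves the three results above. Section 5 draws the consequences for the TD method.

## 2 Preliminaries

As in [11], write $f'(\mathbf x;\mathbf d)=\langle\nabla f(\mathbf x),\mathbf d\rangle$ and $f''(\mathbf x;\mathbf d)=\langle\mathbf d,\nabla^2f(\mathbf x)\mathbf d\rangle$. A direction $\mathbf d$ is *feasible* at $\mathbf x\in C$ if $\mathbf x+\mathbf d\in C$, and *non-ascent* if $f'(\mathbf x;\mathbf d)\le0$.

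A point $\mathbf x\in C$ is an *(FO) point* if $f'(\mathbf x;\mathbf d)\ge0$ for all feasible $\mathbf d$. It is an *(SO) point* if, in addition, $f''(\mathbf x;\mathbf d)\ge0$ for all feasible $\mathbf d$ with $f'(\mathbf x;\mathbf d)=0$. An (FO) point that is not an (SO) point is a *strict saddle*.

Let $\mathrm P_C$ and $N_C$ denote the projection onto $C$ and the normal cone. The decrease guaranteed by a projected gradient step is

$$G(\mathbf x)=\max_{\mathbf y\in C}\Big\{-f'(\mathbf x;\mathbf y-\mathbf x)-\frac L2\|\mathbf y-\mathbf x\|^2\Big\}.$$

The maximum is attained at $\mathbf x^+=\mathrm P_C(\mathbf x-\nabla f(\mathbf x)/L)$. The next lemma is standard (see, e.g., [3]). It follows from the inclusion $L(\mathbf x-\mathbf x^+)-\nabla f(\mathbf x)\in N_C(\mathbf x^+)$ and the inequality

$$|f(\mathbf y)-f(\mathbf x)-f'(\mathbf x;\mathbf y-\mathbf x)|\le\tfrac L2\|\mathbf y-\mathbf x\|^2\qquad(\mathbf x,\mathbf y\in C).\tag{2.1}$$

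**Lemma 2.1** (Projected gradient step). *The function $G$ is continuous and nonnegative, and it vanishes exactly at the (FO) points. For any $\mathbf x\in C$ we have $f'(\mathbf x;\mathbf x^+-\mathbf x)\le0$ and*

$$f(\mathbf x)-f(\mathbf x^+)\ge G(\mathbf x)\ge\tfrac L2\|\mathbf x^+-\mathbf x\|^2,\qquad \operatorname{dist}\big(\mathbf 0,\nabla f(\mathbf x^+)+N_C(\mathbf x^+)\big)\le2L\|\mathbf x^+-\mathbf x\|.$$

We also use the nonsmooth Łojasiewicz inequality [5, Theorem 3.1], made uniform by a finite covering of the compact set $\{\mathbf x\in C:f(\mathbf x)=v\}$.

**Lemma 2.2** (Łojasiewicz inequality). *Let $f$ be a polynomial, let $C$ be semialgebraic, and let $v\in\mathbb R$. There exist $\kappa>0$ and $\eta,\nu\in(0,1)$ such that every $\mathbf x\in C$ with $v<f(\mathbf x)<v+\eta$ satisfies*

$$\operatorname{dist}\big(\mathbf 0,\nabla f(\mathbf x)+N_C(\mathbf x)\big)\ge\kappa\,(f(\mathbf x)-v)^{1-\nu}.$$

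## 3 A Class of Feasible Direction Methods

### 3.1 Admissible Sequences

We impose conditions on the iterates only, and none on how they are computed.

**Definition 3.1** (Admissible sequence). Fix $\theta\in(0,1]$ and numbers $\alpha_k\ge0$. A sequence $\{\mathbf x^k\}_{k\ge0}\subseteq C$ is *admissible* if for all $k$,

$$f'(\mathbf x^k;\mathbf x^{k+1}-\mathbf x^k)\le\alpha_k,\tag{A}$$

$$f(\mathbf x^k)-f(\mathbf x^{k+1})\ge\theta\,G(\mathbf x^k).\tag{B}$$

The model for this definition is the TD method. Its inputs are a radius $r>0$ and a *first-order based oracle (FOBO)*. The latter is a closed point-to-set map $\mathcal M$ on $C$ whose fixed points are (FO) points. Following [11, Assumption 1], we require that for some $\gamma>0$,

$$f(\mathbf x)-f(\mathbf y)\ge\gamma\|\mathbf x-\mathbf y\|^2\qquad\text{whenever }\mathbf y\in\mathcal M(\mathbf x).\tag{3.1}$$

At iteration $k$ the method computes $\mathbf y^k\in\mathcal M(\mathbf x^k)$ and

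$$\mathbf u^k\in\operatorname{argmin}\{f''(\mathbf x^k;\mathbf d):f'(\mathbf x^k;\mathbf d)\le0,\ \mathbf x^k+\mathbf d\in C,\ \|\mathbf d\|\le r\},$$

with $\mathbf u^k=\mathbf 0$ whenever $\mathbf 0$ is a minimizer. It then minimizes $f$ on the segment $[\mathbf x^k,\mathbf x^k+\mathbf u^k]$. The resulting point is $\mathbf x^{k+1}$, unless $\mathbf y^k$ is strictly better, in which case $\mathbf x^{k+1}=\mathbf y^k$.

**Lemma 3.1** (The TD method is admissible). *Suppose that $\mathbf y^k=\mathrm P_C(\mathbf x^k-s_k\nabla f(\mathbf x^k))$ with $s_k\ge s>0$, and that (3.1) holds. Enlarge $L$ so that $L\ge1/s$. Then the TD sequence is admissible with $\alpha_k\equiv0$ and $\theta=2\gamma/(2\gamma+L)$. This remains true if the second-order step is replaced by any feasible non-ascent step.*

*Proof.* Put $\mathbf d=\mathbf y^k-\mathbf x^k$. This direction maximizes $-f'(\mathbf x^k;\cdot)-\|\cdot\|^2/(2s_k)$ over the feasible directions, and $1/s_k\le L$. Together with (2.1) and (3.1), this gives

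$$G(\mathbf x^k)\le-f'(\mathbf x^k;\mathbf d)\le\Big(1+\frac L{2\gamma}\Big)\big(f(\mathbf x^k)-f(\mathbf y^k)\big).$$

Both candidate steps are therefore non-ascent, and (B) follows from $f(\mathbf x^{k+1})\le f(\mathbf y^k)$. □

The following example shows the mechanism behind our results.

**Example 3.1** (Second-order jamming). Let

$$C=\{(a,b):a\ge-1,\ \max\{a,0\}^2\le b\le1\},\qquad f(a,b)=b-\tfrac34a^2.$$

The origin is an (FO) point, and the direction $(-1,0)$ shows that it is a strict saddle.

Let $\mathbf x=(a,a^2)$ with $0<a\le\frac12$. The step to $\mathbf y=(a',b')\in C$ is non-ascent exactly when $b'\le\frac32aa'-\frac12a^2$, which forces $a/2\le a'\le a$. Among these points, $(a/2,a^2/4)$ is the unique minimizer of both $f(\mathbf y)$ and $f''(\mathbf x;\mathbf y-\mathbf x)$. Hence the TD method with $r\ge1$ and a projected gradient FOBO, started at $(\frac12,\frac14)$, generates

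$$\mathbf x^k=(2^{-k-1},4^{-k-1})\to\mathbf 0.$$

Seen from any iterate, every point that is better than the saddle lies in an ascent direction.

### 3.2 The Best-Step Method

The largest decrease that (A) permits in one iteration is achieved by the following conceptual scheme.

**Algorithm 1:** Best-Step method (BS)

**Input.** $\mathbf x^0\in C$ and numbers $\alpha_k\ge0$.

**General step.** Set $H_k=\{\mathbf y\in C:f'(\mathbf x^k;\mathbf y-\mathbf x^k)\le\alpha_k\}$ and choose

$$\mathbf x^{k+1}\in\operatorname{argmin}\{f(\mathbf y):\mathbf y\in H_k\},$$

with $\mathbf x^{k+1}=\mathbf x^k$ whenever $\mathbf x^k$ is a minimizer.

We say that the method *terminates* if its iterates are eventually constant.

**Lemma 3.2** (Basic properties of the BS method). *A BS sequence is admissible for every $\theta\in(0,1]$. Either it terminates at an (SO) point, or $f(\mathbf x^k)>\lim_jf(\mathbf x^j)$ for all $k$.*

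*Proof.* Admissibility follows from $(\mathbf x^k)^+\in H_k$ and Lemma 2.1. If the values attain their limit, the tie-breaking rule makes the iterates eventually equal to some $\mathbf x$. This point minimizes $f$ on $[\mathbf x,\mathbf x+\mathbf d]$ for every feasible non-ascent $\mathbf d$. Hence each such $\mathbf d$ satisfies $f'(\mathbf x;\mathbf d)=0$ and $f''(\mathbf x;\mathbf d)\ge0$. □

## 4 Analysis of Admissible Sequences

### 4.1 Building Blocks

Throughout this subsection, $C$ is semialgebraic and is not a polytope. We first find an arc along which $C$ curves away from its supporting hyperplanes in every direction.

**Lemma 4.1** (A strongly exposed arc). *After a rigid motion of $\mathbb R^n$, there exist $a_*,c>0$ and a $C^\infty$ curve $\mathbf z:[-a_*,a_*]\to C$ with $\mathbf z(0)=\mathbf 0$ and $z_1(a)=a$, such that $\varphi:=z_2$ satisfies $\varphi'(0)=0$ and*

$$\ell_a(\mathbf y):=y_2-\varphi(a)-\varphi'(a)(y_1-a)\ge c\|\mathbf y-\mathbf z(a)\|^2\qquad(\mathbf y\in C,\ |a|\le a_*).\tag{4.1}$$

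*Proof.* The function $h(\mathbf v)=\min_{\mathbf y\in C}\langle\mathbf v,\mathbf y\rangle$ is concave, positively homogeneous and semialgebraic. It is therefore $C^\infty$ on a dense open set $\Omega\subseteq\mathbb R^n\setminus\{\mathbf 0\}$ with finitely many connected components [4]. For $\mathbf v\in\Omega$, the unique minimizer is $\nabla h(\mathbf v)$.

If $\nabla^2h$ vanished on $\Omega$, then $\nabla h$ would take finitely many values there, and $C$ would be their convex hull. Thus $\nabla^2h(\mathbf v_0)\ne0$ for some $\mathbf v_0$, which we may scale to unit length. Homogeneity gives $\nabla^2h(\mathbf v_0)\mathbf v_0=\mathbf 0$, so this matrix has a unit eigenvector $\mathbf w\perp\mathbf v_0$ with a negative eigenvalue. Choose coordinates in which $\nabla h(\mathbf v_0)=\mathbf 0$, $\mathbf w=\mathbf e_1$ and $\mathbf v_0=\mathbf e_2$.

The first coordinate of $\nabla h(\mathbf e_2-\sigma\mathbf e_1)$ has a positive derivative at $\sigma=0$, so it has a smooth local inverse $\sigma(a)$. Put $\mathbf v(a)=\mathbf e_2-\sigma(a)\mathbf e_1$ and $\mathbf z(a)=\nabla h(\mathbf v(a))$. Then $z_1(a)=a$. Since $\mathbf z(a)$ minimizes $\langle\mathbf v(a),\cdot\rangle$ along the curve, we have $\varphi'(a)=\sigma(a)$. Consequently $\ell_a(\mathbf y)=\langle\mathbf v(a),\mathbf y-\mathbf z(a)\rangle$.

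It remains to apply the usual duality between smoothness and growth. For small $a_*,\rho>0$ there is $\Lambda\ge\operatorname{diam}(C)/\rho$ such that

$$\langle\mathbf v(a)+\mathbf p,\mathbf y\rangle\ge h(\mathbf v(a)+\mathbf p)\ge\langle\mathbf v(a)+\mathbf p,\mathbf z(a)\rangle-\tfrac\Lambda2\|\mathbf p\|^2$$

whenever $\mathbf y\in C$, $|a|\le a_*$ and $\|\mathbf p\|\le\rho$. Taking $\mathbf p=(\mathbf z(a)-\mathbf y)/\Lambda$ gives (4.1) with $c=1/(2\Lambda)$. □

For an integer $m\ge6$, let $T$ be the Taylor polynomial of $\varphi$ at $0$ of order $m-1$, and define

$$f_m(\mathbf x)=x_1\big(x_2-T(x_1)\big)+x_1^m.\tag{4.2}$$

This polynomial has degree at most $m$. For $\mathbf x\in C$ with $0<x_1\le a_*$, write $a=x_1$ and $t=x_2-\varphi(a)=\ell_a(\mathbf x)$. Then

$$f_m(\mathbf x)=at+\psi(a),\qquad t\ge c\|\mathbf x-\mathbf z(a)\|^2,\tag{4.3}$$

where $\psi(a)=a^m+a(\varphi(a)-T(a))$. By Taylor's theorem we may shrink $a_*\le1$ so that

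$$\tfrac12a^m\le\psi(a)\le\tfrac32a^m,\qquad0<\psi'(a)\le2ma^{m-1}\qquad(0<a\le a_*).\tag{4.4}$$

The only nonzero partial derivatives of $f_m$ are $\partial_1f_m=t-a\varphi'(a)+\psi'(a)$ and $\partial_2f_m=a$. Hence

$$f_m'(\mathbf x;\mathbf y-\mathbf x)=\big(t+\psi'(a)\big)(y_1-a)+a\big(\ell_a(\mathbf y)-t\big).\tag{4.5}$$

**Lemma 4.2** (Stationary points of $f_m$). *The origin is a strict saddle of $f_m$ on $C$, and no $\mathbf x\in C$ with $0<x_1\le a_*$ is an (FO) point.*

*Proof.* We have $f_m(\mathbf x)=x_1x_2+O(\|\mathbf x\|^3)$, so $\nabla f_m(\mathbf 0)=\mathbf 0$. The feasible direction $\mathbf d=\mathbf z(-a_*)$ has $d_1<0$ and $d_2=\ell_0(\mathbf d)>0$. Thus $f_m''(\mathbf 0;\mathbf d)=2d_1d_2<0$.

Now let $0<a=x_1\le a_*$. If $t>0$, then (4.5) gives $f_m'(\mathbf x;\mathbf z(a)-\mathbf x)=-at<0$. If $t=0$, it gives $f_m'(\mathbf x;\mathbf z(a-w)-\mathbf x)=-\psi'(a)w+O(w^2)<0$ for small $w>0$. □

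The next lemma contains the two estimates that make the trap work. Near the arc, a step of small slope can barely change $x_1$. Slightly farther from the arc, (B) forces a decrease large enough to push the iterate back.

**Lemma 4.3** (Local estimates). *Let $f=f_m$ and $K_0=4+(4+2m)^2/(2c)$. Let $\mathbf x\in C$ satisfy $0<a=x_1\le\min\{a_*,L/c\}$.*

*(i) If $f(\mathbf x)\le4a^m$, then $f'(\mathbf x;\mathbf y-\mathbf x)\ge\frac c2a(y_1-a)^2-K_0a^m$ for all $\mathbf y\in C$. In particular, $G(\mathbf x)\le K_0a^m$.*

*(ii) If $f(\mathbf x)\ge2a^m$, then $G(\mathbf x)\ge\frac{c}{8L}\,a\,f(\mathbf x)$.*

*Proof.* (i) Here $0\le t\le4a^{m-1}$. With $w=|y_1-a|$, relations (4.1), (4.4) and (4.5) give

$$f'(\mathbf x;\mathbf y-\mathbf x)\ge caw^2-(4+2m)a^{m-1}w-4a^m\ge\frac c2aw^2-\frac{(4+2m)^2}{2c}a^{2m-3}-4a^m.$$

The claim follows since $a^{2m-3}\le a^m$.

(ii) In the definition of $G$, take $\mathbf y=\mathbf x+\lambda(\mathbf z(a)-\mathbf x)$ with $\lambda=ca/L\le1$. By (4.3) and (4.5),

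$$G(\mathbf x)\ge\lambda at-\frac{L\lambda^2t}{2c}=\frac{ca^2t}{2L}.$$

Finally, $at=f(\mathbf x)-\psi(a)\ge f(\mathbf x)-\frac32a^m\ge\frac14f(\mathbf x)$. □

### 4.2 Convergence Properties

We prove the negative result under a condition weaker than (A). It also covers allowances given by a power of the first-order residual.

**Theorem 4.1** (A trap for all admissible sequences). *Let $C$ be a compact convex semialgebraic set that is not a polytope, placed as in Lemma 4.1. Let $\tau\in(0,1]$, let $m\ge6/\tau$ be an integer, and put $\beta=(\tau m-3)/2$ and $f=f_m$. For every Lipschitz constant $L$ and every $\theta\in(0,1]$, there exist a nonempty relatively open set $U\subseteq C$ and $\omega>0$ with the following property.*

*Suppose that $\{\mathbf x^k\}_{k\ge0}\subseteq C$ starts in $U$ and satisfies (B), and that for some numbers $\alpha_k\ge0$,*

$$f'(\mathbf x^k;\mathbf x^{k+1}-\mathbf x^k)\le\alpha_k+G(\mathbf x^k)^\tau\quad(k\ge0),\qquad\sum_{k\ge0}(k+1)^{3/(2\beta)}\sqrt{\alpha_k}\le\omega.\tag{4.6}$$

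*Then $\mathbf x^k$ converges to the strict saddle $\mathbf 0$.*

*Proof.* Put $K=2\sqrt{K_0/c}$ and $\mu=\theta c/(8L)$. Since $\beta\ge3/2$, we can choose $\bar a>0$ such that $3\bar a\le\min\{a_*,L/c\}$ and

$$2mKa^\beta\le\min\{\mu a,\tfrac14\}\qquad(0<a\le2\bar a).\tag{4.7}$$

Define

$$U=\{\mathbf x\in C:\bar a/2<x_1<\bar a,\ f(\mathbf x)<3x_1^m\},\qquad B=\tfrac43\big((2/\bar a)^\beta+4mK\big),\qquad\omega=\frac{1}{8mKB^{3/(2\beta)}}.$$

By (4.4), $U$ contains $\mathbf z(a)$ for $\bar a/2<a<\bar a$.

Write $a_k=x_1^k$ and $E_k=2mK\sum_{j<k}\sqrt{\alpha_j/a_j^3}$. We show by induction that

$$0<a_k\le2\bar a,\qquad E_k\le\tfrac14,\qquad f(\mathbf x^k)\le3e^{E_k}a_k^m,\qquad a_k^{-\beta}\le e^{E_k}\big(a_0^{-\beta}+4mKk\big).\tag{4.8}$$

These relations hold for $k=0$. Assume that they hold up to index $k$.

*Step 1: the allowance used so far.* Since $e^{1/4}<4/3$, we have $a_j^{-\beta}\le B(j+1)$ for $j\le k$. Hence (4.6) gives $E_{k+1}\le2mKB^{3/(2\beta)}\omega=\frac14$.

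*Step 2: the change in the first coordinate.* Let $\delta=|a_{k+1}-a_k|/a_k$. Since $f(\mathbf x^k)\le4a_k^m$, Lemma 4.3(i) and (4.6) give

$$\tfrac c2a_k^3\delta^2\le\alpha_k+K_0a_k^m+(K_0a_k^m)^\tau\le\alpha_k+2K_0a_k^{\tau m}.$$

Thus $\delta\le K\big(a_k^\beta+\sqrt{\alpha_k/a_k^3}\big)$. With $\lambda=2mKa_k^\beta$, this yields

$$2m\delta\le\lambda+E_{k+1}-E_k\le\tfrac12.$$

In particular $\delta\le\frac12$, so $0<a_{k+1}\le3\bar a\le a_*$. By (4.3), (4.4) and monotonicity,

$$\tfrac12a_{k+1}^m\le f(\mathbf x^{k+1})\le f(\mathbf x^0)<3\bar a^m,$$

and therefore $a_{k+1}\le2\bar a$. Moreover, $1-\delta\ge e^{-2\delta}$ gives

$$(a_k/a_{k+1})^p\le e^{\lambda+E_{k+1}-E_k}\qquad(0\le p\le m).\tag{4.9}$$

*Step 3: the iterate stays near the arc.* Let $R_j=f(\mathbf x^j)/a_j^m$. If $R_k<2$, then monotonicity, (4.7) and (4.9) give

$$R_{k+1}\le2e^{1/4}e^{E_{k+1}}\le3e^{E_{k+1}}.$$

If $R_k\ge2$, then (B) and Lemma 4.3(ii) give $f(\mathbf x^{k+1})\le e^{-\mu a_k}f(\mathbf x^k)$. Since $\lambda\le\mu a_k$ by (4.7), we obtain

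$$R_{k+1}\le R_ke^{E_{k+1}-E_k}\le3e^{E_{k+1}}.$$

*Step 4: the approach is slow.* Apply (4.9) with $p=\beta$, and use $e^\lambda\le1+2\lambda$. This gives

$$a_{k+1}^{-\beta}\le e^{E_{k+1}-E_k}\big(a_k^{-\beta}+4mK\big)\le e^{E_{k+1}}\big(a_0^{-\beta}+4mK(k+1)\big),$$

which completes the induction.

By (B), $\sum_kG(\mathbf x^k)<\infty$, so every accumulation point is an (FO) point. Lemma 4.2 and $0<a_k\le2\bar a$ then force $a_k\to0$. Finally, (4.3) and (4.8) give $c\|\mathbf x^k-\mathbf z(a_k)\|^2\le4a_k^{m-1}$. Hence $\mathbf x^k\to\mathbf z(0)=\mathbf 0$. □

**Example 4.1** (The Euclidean ball). Let $C$ be the unit ball centered at $\mathbf e_2$ in $\mathbb R^n$, $n\ge2$. Then (4.1) holds with $\varphi(a)=1-\sqrt{1-a^2}$, $\mathbf z(a)=(a,\varphi(a),0,\dots,0)$ and $c=\frac12$. The resulting polynomial is

$$f_6(\mathbf x)=x_1x_2-\tfrac12x_1^3-\tfrac18x_1^5+x_1^6.$$

We now determine exactly which sets and which allowances admit such a trap. The relevant condition is

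$$\sum_{k\ge0}(k+1)^\varepsilon\sqrt{\alpha_k}<\infty\qquad\text{for some }\varepsilon>0.\tag{S}$$

**Theorem 4.2** (Dichotomy). *Let $C$ be compact, convex and semialgebraic. Fix $\theta\in(0,1]$ and numbers $\alpha_k\ge0$.*

*(i) Suppose that $C$ is not a polytope and that (S) holds. Then there exist a polynomial $f$, a Lipschitz constant $L$, and a nonempty relatively open set $U\subseteq C$ such that every admissible sequence starting in $U$ converges to the same strict saddle. If $\alpha_k\equiv0$, one polynomial of degree at most six serves for all $\theta$ and $L$, with $U$ depending on them.*

*(ii) Suppose that $C$ is a polytope or that (S) fails. Then for every polynomial $f$ and every $\mathbf x^0\in C$, the BS method generates an admissible sequence that terminates at an (SO) point. For polytopes this holds for every $f$ of class $C^2$.*

*Proof.* (i) Take $\tau=1$ and $m\ge6$ with $3/(m-3)\le\varepsilon$. Let $L_0$ be a Lipschitz constant for $\nabla f_m$ on $C$, and let $U$ and $\omega$ be given by Theorem 4.1. Put $f=Mf_m$ and $L=ML_0$ with $M>0$. A sequence admissible for $(f,L)$ is admissible for $(f_m,L_0)$ with allowances $\alpha_k/M$. For large $M$ these satisfy (4.6), so Theorem 4.1 applies. If $\alpha_k\equiv0$, take $m=6$ and $M=1$.

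(ii) Let $v=\lim_kf(\mathbf x^k)$ and $\Delta_k=f(\mathbf x^k)-v$. By Lemma 3.2, it suffices to derive a contradiction from the assumption that $\Delta_k>0$ for all $k$.

*Case 1: $C$ is a polytope.* Let $\mathbf x^*$ be an accumulation point, so that $f(\mathbf x^*)=v$. Choose $k\ge1$ with $\mathbf x^k$ so close to $\mathbf x^*$ that every constraint active at $\mathbf x^k$ is active at $\mathbf x^*$. Then $\mathbf x^k+t(\mathbf x^k-\mathbf x^*)\in C$ for small $t>0$.

Since $\mathbf x^k$ minimizes $f$ over $H_{k-1}$ and $f(\mathbf x^*)<f(\mathbf x^k)$, we have $\mathbf x^*\notin H_{k-1}$. Therefore $f'(\mathbf x^{k-1};\mathbf x^k-\mathbf x^*)<0$, and the points $\mathbf x^k+t(\mathbf x^k-\mathbf x^*)$ lie in $H_{k-1}$. Minimality of $\mathbf x^k$ gives $f'(\mathbf x^k;\mathbf x^k-\mathbf x^*)\ge0$. Hence $\mathbf x^*\in H_k$ and $\Delta_{k+1}\le0$, a contradiction.

*Case 2: (S) fails.* We combine the usual Łojasiewicz rate argument [1] with a comparison to minimization over a ball, which is the ball-proximal step of [10]. The decrease over the ball is estimated by the standard penalization argument from the theory of error bounds [2].

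Take $\kappa,\eta,\nu$ from Lemma 2.2, and choose $k_0$ with $\Delta_{k_0}<\eta$. Let $k\ge k_0$. Since $\Delta_{k+1}\le f((\mathbf x^k)^+)-v\le\Delta_k<1$, Lemmas 2.1 and 2.2 give

$$\kappa^2\Delta_{k+1}^2\le\kappa^2\Delta_{k+1}^{2-2\nu}\le4L^2\|(\mathbf x^k)^+-\mathbf x^k\|^2\le8L(\Delta_k-\Delta_{k+1}).$$

Summing and using monotonicity, we obtain $\Delta_k=O(k^{-1/2})$.

Next let $\rho_k=\sqrt{2\alpha_k/L}$ and $C_k=\{\mathbf y\in C:\|\mathbf y-\mathbf x^k\|\le\rho_k\}$. By (2.1), every $\mathbf y\in C_k$ with $f(\mathbf y)\le f(\mathbf x^k)$ belongs to $H_k$, and so satisfies $f(\mathbf y)\ge f(\mathbf x^{k+1})$. In particular, $f>v$ on $C_k$. Let $\mathbf y$ minimize

$$(f(\cdot)-v)^\nu+\tfrac{\kappa\nu}2\|\cdot-\mathbf x^k\|$$

over $C_k$. Then $f(\mathbf y)\le f(\mathbf x^k)$. If $\|\mathbf y-\mathbf x^k\|<\rho_k$, the optimality condition gives

$$(f(\mathbf y)-v)^{\nu-1}\operatorname{dist}\big(\mathbf 0,\nabla f(\mathbf y)+N_C(\mathbf y)\big)\le\kappa/2,$$

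contrary to Lemma 2.2. Thus $\|\mathbf y-\mathbf x^k\|=\rho_k$, and

$$\Delta_{k+1}^\nu\le(f(\mathbf y)-v)^\nu\le\Delta_k^\nu-\tfrac{\kappa\nu}2\rho_k.$$

It follows that $\sum_{j\ge k}\sqrt{\alpha_j}=O(\Delta_k^\nu)=O(k^{-\nu/2})$. Summing over dyadic blocks shows that (S) holds with $\varepsilon=\nu/4$, a contradiction. □

For the BS method itself, semialgebraicity can be dropped. We use Klee's theorem [12] that a compact convex subset of $\mathbb R^n$, $n\ge2$, is a polytope if all its projections onto two-dimensional planes are polytopes.

**Theorem 4.3** (Characterization of polytopes). *Let $C$ be compact and convex, and consider the BS method with $\alpha_k\equiv0$. The following are equivalent:*

*(i) $C$ is a polytope.*

*(ii) For every $f$ of class $C^2$ and every $\mathbf x^0\in C$, the method terminates.*

*(iii) For every $f$ of class $C^2$ and every $\mathbf x^0\in C$, all accumulation points are (SO) points.*

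*Proof.* Theorem 4.2(ii) and Lemma 3.2 give (i)⇒(ii)⇒(iii). Suppose that $C$ is not a polytope. Then some planar projection $D=\pi(C)$ has infinitely many extreme points. These accumulate at some boundary point from one side.

Choose affine coordinates $(a,b)$ with this point as the origin, the tangent ray on that side as the positive $a$-axis, and $D\subseteq\{b\ge0\}$. After a shear $(a,b)\mapsto(a-Mb,b)$, we may assume that $D$ contains a point with $a<0<b$. The convex function $\varphi(a)=\min\{b:(a,b)\in D\}$ satisfies $\varphi(0)=\varphi'_+(0)=0$. It is positive for $a>0$, since extreme points on its graph approach the origin from the right.

Pick extreme points $\mathbf z^k=(a_k,b_k)$ on this graph with $0<a_{k+1}\le a_k/4$, and set

$$\sigma_k=\frac{b_k-b_{k+1}}{a_k-a_{k+1}},\qquad c_k=b_k+\sigma_ka_k.$$

Then $0<c_k=o(a_k)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in $(-\frac12,\frac12)$. Define

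$$\zeta(a)=\sum_{k\ge0}c_k(a-a_k)\,\chi\Big(\frac{a-a_k}{a_k}\Big),\qquad g(a,b)=ab-\zeta(a).$$

The terms have disjoint supports, and $\zeta^{(j)}(a)=o(a^{2-j})$ as $a\downarrow0$ for $j=0,1,2$. Thus $g$ is of class $C^2$ and agrees with $ab$ to second order at the origin. The origin is therefore a strict saddle of $g$ on $D$.

We have $\nabla g(\mathbf z^k)=a_k(-\sigma_k,1)$. So the non-ascent steps from $\mathbf z^k$ lead to the points of $D$ on or below the line through $\mathbf z^k$ and $\mathbf z^{k+1}$. Since these two points are extreme, every such point $(a,b)$ other than $\mathbf z^{k+1}$ has $a_{k+1}<a\le a_k$.

On this interval $\zeta(a)\le c_{k+1}(a-a_{k+1})$, because the $k$-th term of $\zeta$ is nonpositive there. Convexity of $\varphi$ also gives

$$ab-a_{k+1}b_{k+1}\ge(a-a_{k+1})\varphi(a)+a_{k+1}\big(\varphi(a)-b_{k+1}\big)>c_{k+1}(a-a_{k+1}).$$

Hence $g(a,b)>a_{k+1}b_{k+1}=g(\mathbf z^{k+1})$.

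Now run the BS method on $f=g\circ\pi$, starting with $\pi(\mathbf x^0)=\mathbf z^0$. By the above, $\pi(\mathbf x^k)=\mathbf z^k$ for all $k$. Every accumulation point projects to the origin, and is therefore a strict saddle of $f$ on $C$. □

## 5 Consequences for the TD Method

### 5.1 Failure in Dimension at Least Two

**Corollary 5.1.** *Let $C$ be a compact convex semialgebraic set of dimension at least two. There is a polynomial $f$ of degree at most six with the following property. For every $r>0$ and $s\in(0,1/L]$, the TD method with $\mathcal M(\mathbf x)=\mathrm P_C(\mathbf x-s\nabla f(\mathbf x))$ converges to a strict saddle from some starting point. Moreover:*

*(i) If $C$ is not a polytope, this happens from a relatively open set, and for every replacement of the second-order step by a feasible non-ascent step.*

*(ii) If $C$ is a polytope, $f$ can be taken to be cubic.*

*Proof.* Part (i) follows from Lemma 3.1 and Theorem 4.2(i).

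For (ii), place the origin in the relative interior of a facet. Choose orthonormal coordinates such that $C\subseteq\{x_2\ge0\}$ and $C$ contains all small vectors $(x_1,x_2,0,\dots,0)$ with $x_2\ge0$. The origin is a strict saddle of $f(\mathbf x)=x_1x_2+x_1^3$.

Let $\mathbf x=a\mathbf e_1$, with $a>0$ small and $3sa<1$. A feasible non-ascent direction satisfies $d_2\ge0$ and $3ad_1+d_2\le0$. Hence $d_1\le0$ and

$$f''(\mathbf x;\mathbf d)=2d_1(3ad_1+d_2)\ge0.$$

The second-order direction is therefore $\mathbf 0$, and the next iterate is $\mathcal M(\mathbf x)=(a-3sa^2)\mathbf e_1$. The iterates converge to the origin. □

The two failures differ in kind. On a polytope the direction rule is at fault, since the BS method succeeds with non-ascent steps. On the other sets no non-ascent rule can help. Neither conflicts with the assertion of [11] that its optimality measures tend to zero along the iterates. What fails is the passage to the limit point.

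### 5.2 Quadratic Objectives over Polyhedra

We end with a class on which the limit point theorem of [11] is true, although the optimality measure can be discontinuous there.

**Theorem 5.1.** *Let $C$ be a polyhedron, possibly unbounded, and let $f$ be quadratic. For every $r>0$ and every FOBO satisfying (3.1), each accumulation point of the TD method is an (SO) point.*

*Proof.* Let $q(\mathbf d)=f''(\mathbf x;\mathbf d)$, which does not depend on $\mathbf x$. For every feasible non-ascent direction $\mathbf d$ at $\mathbf x^k$ with $\|\mathbf d\|\le r$,

$$f(\mathbf x^{k+1})\le f(\mathbf x^k+\mathbf u^k)\le f(\mathbf x^k)+\tfrac12q(\mathbf u^k)\le f(\mathbf x^k)+\tfrac12q(\mathbf d).\tag{5.1}$$

Let $\mathbf x^*$ be an accumulation point, so that $f(\mathbf x^k)$ decreases to $v=f(\mathbf x^*)$. By (3.1), $\|\mathbf y^k-\mathbf x^k\|\to0$. Closedness of $\mathcal M$ gives $\mathbf x^*\in\mathcal M(\mathbf x^*)$, so $\mathbf x^*$ is an (FO) point.

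Suppose first that $f(\mathbf x^k)=v$ for some $k$. Then (3.1) and (5.1) give $\mathbf y^j=\mathbf x^j$ and $\mathbf u^j=\mathbf 0$ for all $j\ge k$. Thus $\mathbf x^k=\mathbf x^*$, and optimality of $\mathbf u^k=\mathbf 0$ shows that $\mathbf x^*$ is an (SO) point.

Suppose now that $f(\mathbf x^k)>v$ for all $k$, and that $\mathbf x^*$ is a strict saddle. Choose $\mathbf d^*$ feasible at $\mathbf x^*$ with $f'(\mathbf x^*;\mathbf d^*)=0$, $q(\mathbf d^*)<0$ and $\|\mathbf d^*\|\le r/2$. Take an iterate $\mathbf x^k=\mathbf x^*+\mathbf h$ so close to $\mathbf x^*$ that

$$\|\mathbf h\|\le r/2,\qquad\mathbf x^*+2\mathbf h\in C,\qquad f(\mathbf x^k)+\tfrac12q(\mathbf d^*-\mathbf h)<v.$$

The second requirement can be met because $C$ is a polyhedron. Put $A=f'(\mathbf x^k;\mathbf h)$ and $B=f'(\mathbf x^k;\mathbf d^*)$. In each of the following cases, the direction $\mathbf d$ is feasible and non-ascent at $\mathbf x^k$, and $\|\mathbf d\|\le r$.

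- If $A\le0$, take $\mathbf d=\mathbf h$. Then $f(\mathbf x^k)+\frac12q(\mathbf d)=v+A\le v$.
- If $B\le A$, take $\mathbf d=\mathbf d^*-\mathbf h$. Then $f(\mathbf x^k)+\frac12q(\mathbf d)<v$ by the choice of $k$.
- If $0<A<B$, take $\mathbf d=(A/B)\mathbf d^*-\mathbf h$. Then $f'(\mathbf x^k;\mathbf d)=0$, so
$$f(\mathbf x^k)+\tfrac12q(\mathbf d)=f\big(\mathbf x^*+(A/B)\mathbf d^*\big)=v+\tfrac12(A/B)^2q(\mathbf d^*)<v.$$

In every case (5.1) gives $f(\mathbf x^{k+1})\le v$, a contradiction. □

For quadratic programs the (SO) points are precisely the local minimizers [7], so on this class the TD method accumulates only at local minimizers. Both hypotheses are needed: Example 3.1 has a quadratic objective over a non-polyhedral set, and Corollary 5.1(ii) has a cubic objective over a polytope.

## References

[1] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 116:5–16, 2009.

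[2] D. Azé and J.-N. Corvellec. Characterizations of error bounds for lower semicontinuous functions on metric spaces. *ESAIM: Control, Optimisation and Calculus of Variations*, 10:409–425, 2004.

[3] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] J. Bolte, A. Daniilidis, and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM Journal on Optimization*, 17:1205–1223, 2007.

[6] C. Cartis, N. I. M. Gould, and P. L. Toint. Second-order optimality and beyond: characterization and evaluation complexity in convexly constrained nonlinear optimization. *Foundations of Computational Mathematics*, 18:1073–1107, 2018.

[7] L. Contesse. Une caractérisation complète des minima locaux en programmation quadratique. *Numerische Mathematik*, 34:315–332, 1980.

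[8] D. Davis and D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. *Foundations of Computational Mathematics*, 22:561–606, 2022.

[9] N. I. M. Gould and P. L. Toint. A note on the convergence of barrier algorithms to second-order necessary points. *Mathematical Programming*, 85:433–438, 1999.

[10] K. Gruntkowska, H. Li, A. Rane, and P. Richtárik. The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications. arXiv:2502.02002, 2025.

[11] N. Hallak and M. Teboulle. Finding second-order stationary points in constrained minimization: a feasible direction approach. *Journal of Optimization Theory and Applications*, 186:480–503, 2020. Our description of the method and all statement numbers follow the preprint version.

[12] V. Klee. Some characterizations of convex polyhedra. *Acta Mathematica*, 102:79–107, 1959.

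[13] A. Kontogiannis, I. Panageas, and V. Pollatos. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285, 2026.

[14] A. Mokhtari, A. Ozdaglar, and A. Jadbabaie. Escaping saddle points in constrained optimization. In *Advances in Neural Information Processing Systems*, 2018.

[15] M. Nouiehed, J. D. Lee, and M. Razaviyayn. Convergence to second-order stationarity for constrained non-convex optimization. arXiv:1810.02024.

[16] D. M. Topkis and A. F. Veinott. On the convergence of some feasible direction algorithms for nonlinear programming. *SIAM Journal on Control*, 5:268–279, 1967.

[17] P. Wolfe. On the convergence of gradient methods under constraint. *IBM Journal of Research and Development*, 16:407–411, 1972.
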